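# THE AFFINE EQUIVARIANT RANK COVARIANCE MATRIX: EXPLICIT INFLUENCE FUNCTION AND A SHARP EFFICIENCY BOUND AT ELLIPTICAL MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Ollila, Croux and Oja (2004) expressed the influence function of the affine equivariant rank covariance matrix (RCM) at elliptical models through multivariate expectations, and evaluated it numerically at normal and $t$ distributions. Here an explicit formula is found for every distribution with a density and a finite mean, in every dimension $k\ge2$. In the elliptical case it is reduced to univariate integrals, and its weight function is enclosed between two linear functions of the radius. Over elliptical densities with finite fourth moments, the off-diagonal efficiency of the RCM scatter estimator relative to the sample covariance matrix is shown to have infimum exactly $1/4$ in each dimension. At elliptical densities with a finite mean, the estimator is root-$n$ consistent if and only if second moments exist. It has a stable limit when the radial tail is regularly varying with exponent strictly between one and two.

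*Key words and phrases:* Blaschke–Petkantschin formula, Hodges–Lehmann bound, influence function, Oja rank, scatter matrix, stable law.

## 1. Introduction

A classical argument for rank methods is that they may gain much and can lose little. Hodges and Lehmann (1956) showed that the efficiency of the Wilcoxon test relative to the $t$-test is never below $0.864$. In this article we ask for the corresponding guarantee when scatter is estimated from multivariate ranks. The ranks are those of Brown and Hettmansperger (1987), obtained by differentiating the criterion function of the Oja (1983) median.

The covariance matrix of these ranks (RCM) was introduced by Visuri, Koivunen and Oja (2000). Visuri et al. (2003) proved its asymptotic normality under finite second moments. Related estimators are the sign covariance matrix (Ollila, Oja and Croux (2003)) and the zonoid covariance matrix (Koshevoy, Möttönen and Oja (2003)). The work closest to ours is Ollila, Croux and Oja (2004), henceforth OCO. Their Theorem 1 gives the influence function of the RCM at a spherical distribution in terms of two $k$-variate expectations. They read approximately linear growth from a plot at the bivariate normal, and tabulated high efficiencies at normal and $t$ models. Later accounts (Dang, Sang and Weatherall (2019), Fischer et al. (2020)) rely on these findings. We know of no efficiency bound for the RCM that covers all elliptical models. Such a bound is available for a different procedure, the normal-score R-estimator of shape (Hallin, Oja and Paindaveine (2006)).

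We improve the theorem of OCO in two ways. First, symmetry is removed: a density and a finite mean suffice for an explicit formula. Second, at spherical densities with a finite mean, the weight function is shown to be an increasing term of linear growth minus a bounded nondecreasing term, with explicit universal bounds on both. This structure yields the exact moment condition for root-$n$ consistency. Under finite fourth moments it also yields the sharp lower bound $1/4$ for the off-diagonal efficiency.

Section 2 recalls the definitions. Influence functions are given in Section 3 for the general case and in Section 4 for the elliptical case. Section 5 treats limiting distributions, Section 6 treats efficiencies, and Section 7 has some closing remarks. All proofs are in the Appendix.

## 2. Ranks and Their Covariance Matrix

Throughout, $k\ge2$. For $x_1,\ldots,x_k\in\mathbb R^k$, define the scalar $d_0$, the vector $d$ and the kernel $h$ by

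$$\det\begin{pmatrix}1&\cdots&1&1\\x_1&\cdots&x_k&y\end{pmatrix}=d_0+d^Ty,\qquad h(y;x_1,\ldots,x_k)=\operatorname{sign}(d_0+d^Ty)\,d,$$

with $\operatorname{sign}(0)=0$. The kernel is symmetric in $x_1,\ldots,x_k$. With $\langle x\rangle=(1+\|x\|^2)^{1/2}$, Hadamard's inequality gives

$$\|h(y;x_1,\ldots,x_k)\|\le\langle x_1\rangle\cdots\langle x_k\rangle.\tag{1}$$

In a sample $x_1,\ldots,x_n$, the *rank* $R_i$ is the average of $h(x_i;\cdot)$ over all $k$-subsets of the sample. The *RCM* is $\hat D=\operatorname{ave}\{R_iR_i^T\}$. For a distribution $F$ with a finite mean, the population versions are

$$R(y)=E_F[h(y;x_1,\ldots,x_k)],\qquad D(F)=E_F[R(y)R(y)^T].$$

The letter $G$ always denotes a distribution that is spherical about zero and has a density and a finite mean. For $z\sim G$ we write

$$\rho=\|z\|,\qquad\zeta=|z_1|.$$

At $G$ one has $R(ru)=q(r)u$ for $r>0$ and unit vectors $u$. Thus $D(G)=(c_G^2/k)I_k$, where $c_G^2=E[q^2(\rho)]$. The scatter functional of OCO is

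$$C(F)=\{k\det D(F)/c_G^2\}^{1/(k-1)}D(F)^{-1}.$$

Its estimator $\hat C$ is obtained by inserting $\hat D$, and is defined arbitrarily if $\hat D$ is singular. The functional is affine equivariant and equals $\Sigma$ at the elliptical law of $\Sigma^{1/2}z+\mu$. Statements for elliptical models therefore need only be made at $G$.

## 3. The Influence Function in the General Case

The influence function $\mathrm{IF}(x;D,F)$ is the derivative of $D((1-\varepsilon)F+\varepsilon\Delta_x)$ at $\varepsilon=0$, where $\Delta_x$ is the point mass at $x$. By (1), $D(F)=\Psi(F,\ldots,F)$ for a symmetric $(2k+1)$-linear form $\Psi$ on signed measures. This form is bounded for the norm $\|\mu\|_*=\int\langle x\rangle\,d|\mu|$. Put $S(y;x)=E_F[h(y;x,x_2,\ldots,x_k)]$. Differentiating, as in equation (12) of OCO, gives

$$\mathrm{IF}(x;D,F)=R(x)R(x)^T+kE_F[S(y;x)R(y)^T+R(y)S(y;x)^T]-(2k+1)D(F).\tag{2}$$

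The middle term can be written as a single integral over the hyperplanes through $x$. Let $\mathbb S$ be the unit sphere, with surface measure $dv$.

**Theorem 1.** *Let $F$ have a density $f$ and a finite mean. For $v\in\mathbb S$ put*

$$J(x,v)=\det\int_{v^\perp}zz^Tf(x+z)\,dz,\qquad N(x,v)=E_F[\operatorname{sign}\{v^T(y-x)\}R(y)],$$

*where the determinant is that of an operator on $v^\perp$. For every $x$, the function $J(x,\cdot)$ is defined almost everywhere and is integrable, and*

$$\mathrm{IF}(x;D,F)=R(x)R(x)^T+\frac{k!}{2}\int_{\mathbb S}\{vN(x,v)^T+N(x,v)v^T\}J(x,v)\,dv-(2k+1)D(F).$$

## 4. Influence Functions at Elliptical Models

At $G$ and $x=ru$, the middle term of (2) has the form $\gamma(r)uu^T+\eta(r)(I_k-uu^T)$. Corollary 1 of OCO states that $\mathrm{IF}(x;C,G)=\tilde\alpha(r)uu^T-\tilde\beta(r)I_k$, where

$$\tilde\alpha=\frac{k(\eta-\gamma-q^2)}{c_G^2},\qquad\tilde\beta=\frac1{k-1}\Big\{2k+1-\frac{k(q^2+\gamma)}{c_G^2}\Big\}.\tag{3}$$

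To evaluate these functions we need some notation. Let $U=|v_1|$ for $v$ uniform on $\mathbb S$, and let $\kappa=EU$. Put $A=k!\,\omega(\kappa/2)^k$, where $\omega$ is the area of $\mathbb S$. Let $g$ be the density of $\zeta$, and set

$$\chi(s)=(1-s^2)_+^{(k-1)/2},\qquad\psi(s)=(1-s^2)_+^{(k+1)/2},$$

$$m(t)=E[\rho\,\chi(t/\rho)],\qquad\ell(t)=E[q(\rho)\chi(t/\rho)],\qquad w=\zeta q(\rho)/\rho.$$

**Theorem 2.** *Let $G$ be spherical with a density and a finite mean. For $r>0$,*

$$q(r)=A\,E[\chi(\zeta/r)m^{k-1}(\zeta)],\qquad c_G^2=A\,E[\ell(\zeta)m^{k-1}(\zeta)],\tag{4}$$

$$\gamma(r)=2A\,E[U^2H_r(U)],\qquad\eta(r)=\frac{2A}{k-1}E[(1-U^2)H_r(U)],\tag{5}$$

*where $H_r(s)=\ell(rs)m^{k-2}(rs)\{m(rs)+\kappa^{-1}r^2(1-s^2)g(rs)\}$. Moreover,*

$$\tilde\alpha(r)=k\{2b(r)-e(r)\},\tag{6}$$

*where*

$$b(r)=\frac{Ar}{c_G^2}E[\psi(\zeta/r)\ell(\zeta)m^{k-2}(\zeta)],\qquad e(r)=\frac{q^2(r)-2a(r)}{c_G^2},$$

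*and $a(r)=A\,E[w\,(\zeta/r)\chi(\zeta/r)m^{k-1}(\zeta)]$.*

For normal and $t$ distributions, $q$ and $c_G^2$ were known as series (Möttönen et al. (1998)). By (4), $q$ increases to a finite limit $q_\infty$. Define

$$Q=\frac{q_\infty^2}{c_G^2},\qquad L=\frac{E\rho\;E[\ell(\zeta)m^{k-2}(\zeta)]}{E[\ell(\zeta)m^{k-1}(\zeta)]}.$$

**Theorem 3.** *Under the assumptions of Theorem 2 the following hold.*

(i) *The functions $b$ and $e$ are nondecreasing, and $0\le e\le Q\le3$.*

(ii) *For all $r>0$,*

$$\frac{2r}{E\rho}-5\le\frac{\tilde\alpha(r)}{k}\le\frac{k}{k-1}\,\frac{2r}{E\rho},\qquad-15\le\tilde\beta(r)\le5.$$

(iii) *As $r\to\infty$, $\tilde\alpha(r)=k(2Lr/E\rho-Q)+o(1)$. Here $1\le L\le k/(k-1)$.*

Thus the linear growth of $\tilde\alpha$ and the boundedness of $\tilde\beta$, seen in Figure 1 of OCO, hold at every such model. Up to a factor of at most $k/(k-1)$, the limiting slope depends on $G$ only through the mean radius.

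## 5. Limiting Distributions

The influence function continues to govern the estimator when second moments fail. Reduction to a linear term is the usual route to stable limits for U-statistics (Heinrich and Wolf (1993)), and Theorem 3 identifies the limit in our case.

**Theorem 4.** (i) *Let $F$ be any distribution with $E_F\|x\|^p<\infty$ for some $p\in(1,2]$. For a random sample from $F$,*

$$\hat D-D(F)=\frac1n\sum_{i=1}^n\mathrm{IF}(x_i;D,F)+O_p(n^{2/p-2}).$$

(ii) *Let $G$ be spherical with a density and a finite mean. If $E\rho^2<\infty$, then $\sqrt n(\hat C-I_k)$ is asymptotically normal. If $E\rho^2=\infty$, then $\sqrt n\,\hat C_{12}$ is not bounded in probability.*

(iii) *For such a $G$, let $P(\rho>t)$ be regularly varying with index $-\nu$, where $1<\nu<2$. Choose $t_n$ so that $nP(\rho>t_n)\to1$. Then*

$$\frac{n}{t_n}(\hat C-I_k)\to_d\frac{2kL}{E\rho}\,W.$$

*Here $W$ is the mean-zero $\nu$-stable random matrix whose Lévy measure is the image of $\nu t^{-\nu-1}dt\,dv/\omega$ under the map $(t,v)\mapsto tvv^T$ on $(0,\infty)\times\mathbb S$.*

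The normality in (ii) is due to Visuri et al. (2003). The converse shows that their moment condition cannot be weakened. Part (iii) covers $t$ distributions with $1<\nu<2$ degrees of freedom, for which the rate is $n^{1-1/\nu}$.

## 6. Limiting Efficiencies

Suppose $E\rho^4<\infty$ and put $K=E\rho^4/(E\rho^2)^2$. The limiting variance of $\hat C_{12}$ is $E[\tilde\alpha^2(\rho)]/\{k(k+2)\}$. For the sample covariance matrix, rescaled to be consistent for $I_k$, the corresponding variance is $kK/(k+2)$. By (6), the off-diagonal efficiency is

$$\mathrm{ARE}(G)=\frac{K}{E[\{2b(\rho)-e(\rho)\}^2]}.\tag{7}$$

This is also the efficiency of the derived estimates of eigenvectors, regression coefficients and canonical correlations; see Section 7 of OCO.

**Theorem 5.** *Fix $k\ge2$. Every spherical $G$ with a density and finite fourth moments satisfies*

$$\mathrm{ARE}(G)>\tfrac14,$$

*and the infimum over these $G$ equals $1/4$.*

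*More precisely, let $G_0$ be such a distribution, with radius $\rho_0$. Let $G_\varepsilon$ be obtained by multiplying an observation from $G_0$ by $\varepsilon^{-2}$ with probability $\varepsilon$, independently of its value. Then*

$$\limsup_{\varepsilon\downarrow0}\mathrm{ARE}(G_\varepsilon)\le\frac{E\rho_0^4\,(E\rho_0)^2}{4(E\rho_0^2)^3}.\tag{8}$$

For normal $G_0$, the right side of (8) is at most $(k+2)/(4k)$, and it equals $\pi/8$ when $k=2$. At a contaminated normal model, the RCM may therefore need more than twice as many observations as the sample covariance matrix. The gain found by OCO at $t$ distributions does not extend to all tails heavier than the normal.

Table 1 of OCO stops at $k=8$. The next result gives the limit of each column of its off-diagonal panel.

**Theorem 6.** *Let $\tau>0$ have a fixed distribution with $E\tau=1$ and $E\tau^4<\infty$. Let $G_k$ be the law of $\tau$ times an independent $N_k(0,I_k)$ vector. Then*

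$$\lim_{k\to\infty}\mathrm{ARE}(G_k)=\frac{E\tau^4}{(E\tau^2)^2(4E\tau^2-3)}.$$

The limit is $1$ at the normal model, and $2/(\pi-2)\approx1.752$ at the $t$ distribution with five degrees of freedom.

## 7. Final Comments

The unfavourable models in Theorem 5 are those in which a small fraction of the observations carries nearly all of $E\rho$. On those observations the weight function of the RCM is close to $2kr/E\rho$, while that of the covariance matrix is $kr^2/E\rho^2$. When their radii are almost equal, the first weight is twice the second. This explains the constant $1/4$.

Theorem 5 concerns off-diagonal elements, and hence shape. We have not determined the least efficiency of the diagonal elements, whose consistency also requires knowledge of $c_G$. In Theorem 6 the sample size tends to infinity before the dimension does.

## Appendix

### A.1. Auxiliary Facts

We use two elementary inequalities. *Chebyshev's inequality* says that two functions of one random variable, monotone in the same direction, are nonnegatively correlated. The *sign-change inequality* concerns a function $\phi$ that is nonnegative to the left of some point and nonpositive to its right. If $\int\phi\,d\mu\ge0$, then $\int\phi\,\phi_1\,d\mu\ge0$ for every nonincreasing $\phi_1\ge0$.

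The density of $U$ is $\varphi(s)=(k-1)\kappa(1-s^2)^{(k-3)/2}$ on $(0,1)$, and $\kappa\le k^{-1/2}$. Hence $E[U;U>s]=\kappa\chi(s)$ for $s\ge0$. For $v$ uniform on $\mathbb S$, a unit vector $u$, $r>0$ and real $t$, it follows that

$$E[v\operatorname{sign}(ru^Tv-t)]=\kappa\chi(t/r)\,u.\tag{9}$$

We may write $\zeta=\rho U$ with independent factors. Thus $g(t)=E[\rho^{-1}\varphi(t/\rho)]$, which is nonincreasing if $k\ge3$. Also, for $t\ge0$,

$$\kappa m(t)=E[\zeta;\zeta>t],\qquad\kappa\ell(t)=E[w;\zeta>t].\tag{10}$$

So $m$ and $\ell$ are absolutely continuous and nonincreasing, with $m(0)=E\rho$ and $\ell(0)=Eq(\rho)$. Since $\kappa m'(t)=-tg(t)$,

$$E[\zeta m^j(\zeta)]=\kappa(E\rho)^{j+1}/(j+1),\qquad j=0,1,\ldots.\tag{11}$$

Finally, for $s\ge0$,

$$1-\chi(s)\le1-\psi(s)\le\min(1,ks^2)\le\sqrt k\,s.\tag{12}$$

Inside expectations below, $m$ and $\ell$ are evaluated at $\zeta$ unless an argument is shown, and $s$ stands for $\zeta/r$.

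### A.2. Proofs for the Influence Functions

**Proof of Theorem 1.** Let $\nabla$ be the $(k-1)$-volume of the parallelepiped spanned by $z_1,\ldots,z_{k-1}\in\mathbb R^k$. The linear Blaschke–Petkantschin formula (Schneider and Weil (2008, Theorem 7.2.1)) states that, for nonnegative or integrable $\phi$,

$$\int_{(\mathbb R^k)^{k-1}}\phi\,dz_1\cdots dz_{k-1}=\frac12\int_{\mathbb S}\int_{(v^\perp)^{k-1}}\phi\,\nabla\,dz_1\cdots dz_{k-1}\,dv.$$

Formulas of this kind are a standard tool for random simplices; see Miles (1971).

By polar coordinates, $\int_{\mathbb S}\int_{v^\perp}\|z\|^2f(x+z)\,dz\,dv$ is a constant times $E_F\|y-x\|$, and so is finite. Hence $J(x,v)$ is defined for almost every $v$. Expanding the squared determinant gives the classical Andréief identity

$$\int_{(v^\perp)^{k-1}}\nabla^2\prod_jf(x+z_j)\,dz_j=(k-1)!\,J(x,v).$$

The function $\phi=\nabla\prod_jf(x+z_j)$ is integrable because $\nabla\le\prod_j\|z_j\|$. Applying the two displays to it shows that $J(x,\cdot)$ is integrable.

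For $z_1,\ldots,z_{k-1}\in v^\perp$,

$$h(y;x,x+z_1,\ldots,x+z_{k-1})=\nabla\cdot\operatorname{sign}\{v^T(y-x)\}\,v.$$

Consequently,

$$S(y;x)=\frac{(k-1)!}{2}\int_{\mathbb S}\operatorname{sign}\{v^T(y-x)\}\,v\,J(x,v)\,dv.\tag{13}$$

Insert (13) in (2). Since $R$ is bounded, Fubini's theorem applies and gives the result. ∎

**Proof of Theorem 2.** Write $x=tv+x_\perp$ with $t=v^Tx$. The measure $f(tv+z)\,dz$ on $v^\perp$ is rotation invariant. By polar coordinates, its mass is $g(|t|)/2$, and its second moment matrix is the identity times

$$E\Big[\frac{\rho^2-t^2}{k-1}\,\frac{\varphi(|t|/\rho)}{2\rho}\Big]=\frac\kappa2m(t).$$

Taking second moments about $x_\perp$ adds $g(|t|)x_\perp x_\perp^T/2$. Thus

$$J(x,v)=(\kappa/2)^{k-1}m^{k-2}(t)\{m(t)+\kappa^{-1}g(|t|)\|x_\perp\|^2\}.\tag{14}$$

If $x\sim G$, the same calculation gives $g(|t|)E[\|x_\perp\|^2\mid t]=(k-1)\kappa m(t)$. Therefore $E[J(x,v)\mid t]=k\{\kappa m(t)/2\}^{k-1}$. Now $R(y)$ is the mean of (13) over $x\sim G$, so (9) yields the formula for $q$. Multiplying that formula by $q(r)$ and integrating over the radial distribution gives the formula for $c_G^2$.

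By (9), $N(x,v)=\kappa\ell(t)v$. With (14), the middle term in Theorem 1 becomes $2A\,E[vv^TH_r(|u^Tv|)]$, where $v$ is uniform on $\mathbb S$. This proves (5).

Since $\{s\chi(s)\}'=(1-ks^2)(1-s^2)^{(k-3)/2}$ on $(0,1)$, it follows from (5) that

$$\eta(r)-\gamma(r)=2A\kappa\int_0^1\{s\chi(s)\}'H_r(s)\,ds.$$

Integrate the term $(\ell m^{k-1})(rs)$ of $H_r$ by parts, using (10). The boundary terms vanish, and this term contributes

$$2A\,E[s\chi(s)\{wm^{k-1}+(k-1)\zeta\ell m^{k-2}\}].$$

The other term of $H_r$ contributes $2Ar\,E[(1-ks^2)\chi(s)\ell m^{k-2}]$. As $\zeta=rs$, the sum is $2a(r)+2c_G^2b(r)$. Now (3) gives (6). ∎

The next lemma supplies the monotonicity in Theorem 3. The bivariate case needs a separate argument, because $g$ need not then be monotone.

**Lemma 1.** *The function $e$ is nonnegative and nondecreasing.*

**Proof of Lemma 1.** By (4), $q$ is positive and nondecreasing on $(0,\infty)$, with $q(0+)=0$. As $0\le a\le q_\infty q$, we have $e(0+)=0$. It remains to prove monotonicity.

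For $t>0$, the functions $\chi(t/r)$ and $(t/r)\chi(t/r)$ are absolutely continuous in $r$, with total variation at most 2. Also $w$ and $m$ are bounded. By Fubini's theorem, $q$ and $a$ are absolutely continuous and may be differentiated under the expectation for almost every $r$.

Put $\lambda=rq(\rho)/\{\rho q(r)\}$, so that $w=\lambda sq(r)$. Differentiation gives

$$\frac{c_G^2\,re'(r)}{2Aq(r)}=E\big[s^2(1-s^2)^{(k-3)/2}\{(k-1)(1-\lambda s^2)+\lambda(1-s^2)\}m^{k-1};\ s<1\big].\tag{15}$$

We show that the conditional expectation given $\rho$ is nonnegative. The integrand itself is nonnegative if $\lambda\le1$. It is also nonnegative if $\rho\le r$, since then $\lambda s^2=sw/q(r)\le1$. For $k\ge3$ these cases are exhaustive, because

$$q(r)/r=A\int_0^1\chi(t)(m^{k-1}g)(rt)\,dt$$

is nonincreasing.

There remains the case $k=2$, $\lambda>1$ and $y=r/\rho<1$. Put $\delta=1-1/\lambda$ and $\bar y=(1-y^2)^{1/2}$. We first bound $\delta$.

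On $[0,1]$, the distribution function $\Pi(t)=P(U\le t)=(2/\pi)\arcsin t$ has nonnegative Taylor coefficients summing to one. It is therefore a probability generating function, and Chebyshev's inequality gives $\Pi(yt)\ge\Pi(y)\Pi(t)$. This inequality is trivial for $t>1$. Hence $P(\zeta\le yt)\ge\Pi(y)P(\zeta\le t)$ for every fixed $y\in(0,1)$ and all $t$. It follows that $E\phi(\zeta/y)\ge\Pi(y)E\phi(\zeta)$ for nonincreasing $\phi\ge0$.

Take $\phi(t)=\chi(t/r_0)m(t)$ and use $m(\zeta)\ge m(\zeta/y)$. This gives $q(yr_0)\ge\Pi(y)q(r_0)$ for all $r_0>0$. Therefore

$$\delta\le1-\frac{2\arcsin y}{\pi y}\le\min\Big(1-\frac2\pi,\frac{2\bar y}{\pi}\Big)\le\frac23\min\Big(\frac35,\bar y\Big).\tag{16}$$

The middle step uses $\arcsin y\ge y$ and $\arcsin y+y\bar y=2\int_0^y(1-t^2)^{1/2}dt\ge\pi y/2$.

Given $\rho$, the density of $s$ on $(0,1)$ is proportional to $(1-y^2s^2)^{-1/2}$. The expression in braces in (15) equals $\lambda\{2(1-s^2)-\delta\}$. By the sign-change inequality we may drop the factor $m$. It then suffices to prove $2I_2\ge\delta I_1$, where

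$$I_1=\int_0^1\frac{s^2(1-s^2)^{-1/2}}{(1-y^2s^2)^{1/2}}\,ds,\qquad I_2=\int_0^1\frac{s^2(1-s^2)^{1/2}}{(1-y^2s^2)^{1/2}}\,ds.$$

The function $(1-y^2s^2)^{-1/2}$ is convex in $s^2$. Bounding it by its chord $1-s^2+s^2/\bar y$ gives $I_1\le(\pi/16)(1+3/\bar y)$. Jensen's inequality gives $I_2\ge(\pi/16)(1-y^2/2)^{-1/2}$. Thus

$$\frac{2I_2}{I_1}\ge\frac{2\bar y}{(3+\bar y)\{(1+\bar y^2)/2\}^{1/2}}.$$

The right side increases on $[0,1]$, and its denominator is below 3 for $\bar y\le3/5$. It is therefore at least $(2/3)\min(3/5,\bar y)$, and (16) completes the proof. ∎

**Proof of Theorem 3.** Write $E^*[\,\cdot\,]=E[\,\cdot\;m^{k-1}]/E[m^{k-1}]$.

(i) By (4) and Chebyshev's inequality,

$$q(r)/q_\infty=E^*\chi(s)\ge E\chi(s).\tag{17}$$

Two applications of (9) show that, for $x=ru$,

$$E\frac{x-z}{\|x-z\|}=\kappa^{-1}E[v\operatorname{sign}(v^Tx-v^Tz)]=E[\chi(s)]\,u.$$

For $x\sim G$, the mean squared norm of the left side is the expected cosine of an angle of a triangle with three independent vertices from $G$. The three cosines of a triangle sum to at least one, so this mean is at least $1/3$. By (17), $c_G^2\ge q_\infty^2/3$, that is, $Q\le3$. Clearly $b$ is nondecreasing and $e\le q^2/c_G^2\le Q$. Lemma 1 gives the rest of (i).

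(iii) The bound $m\le E\rho$ gives $L\ge1$. Apply Chebyshev's inequality to $\ell/\zeta$ and $m$ under the weight $\zeta m^{k-2}$. With (11), this gives

$$\frac{E[\ell m^{k-1}]}{E[\ell m^{k-2}]}\ge\frac{E[\zeta m^{k-1}]}{E[\zeta m^{k-2}]}=\frac{k-1}{k}E\rho.$$

So $L\le k/(k-1)$. Next,

$$Lr/E\rho-b(r)=Ac_G^{-2}E[r\{1-\psi(s)\}\ell m^{k-2}].$$

This is nonnegative, and it tends to zero by (12) and dominated convergence. Also

$$0\le a(r)\le q_\infty^2E^*\min(1,s),\tag{18}$$

so $e(r)\to Q$. This proves (iii).

(ii) The bound $m\le E\rho$ gives $b(r)E\rho/r\ge E^*[\psi(s)\ell]/E^*\ell$. Two uses of Chebyshev's inequality then give

$$\frac{k}{k-1}\ge L\ge\frac{b(r)E\rho}{r}\ge E^*\psi(s)\ge E\psi(s)\ge1-\frac{E\rho}{r}.\tag{19}$$

The last step uses (12) and $E\zeta=\kappa E\rho$. Together with $0\le e\le3$, this proves the bounds on $\tilde\alpha$.

By (5),

$$\gamma(r)=2A\,E[U^2(\ell m^{k-1})(rU)]+2A(k-1)E[\zeta\,s\chi(s)\ell m^{k-2}].$$

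Each term is at most $2A\ell(0)(E\rho)^{k-1}/k$. For the first, use $EU^2=1/k$. For the second, use $s\chi(s)\le k^{-1/2}$, (11) and $\kappa\le k^{-1/2}$. Further,

$$q_\infty=A\,E[m^{k-1}]\ge A\,E[\zeta m^{k-1}]/E\zeta=A(E\rho)^{k-1}/k,$$

and $\ell(0)\le c_G$. Hence $0\le\gamma\le4q_\infty c_G<7c_G^2$. So $0\le q^2+\gamma\le10c_G^2$, and (3) gives the bounds on $\tilde\beta$. ∎

### A.3. Proofs for the Limiting Distributions

**Lemma 2.** *Let $M_1=E_F\langle x\rangle$ and $M_2=E_F\langle x\rangle^2$, and suppose $n\ge\max(M_2,2k+2)$. Then*

$$E\big\|\hat D-D(F)-\operatorname{ave}\mathrm{IF}(x_i;D,F)\big\|\le cM_2/n,$$

*where $c$ depends only on $k$ and on an upper bound for $M_1$.*

**Proof of Lemma 2.** Consider a U-statistic of degree $l$ whose kernel is bounded in norm by $\prod_j\langle x_j\rangle$. The $j$th term of its Hoeffding decomposition (Lee (1990)) has second moment at most

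$$\binom lj^2\binom nj^{-1}M_1^{2(l-j)}M_2^j\le c(M_2/n)^j.\tag{20}$$

Subsets containing $x_i$ contribute zero to $R_i$. Hence $R_i=(1-k/n)\{R(x_i)+\xi_i\}$, where, given $x_i$, the vector $\xi_i$ is a centered U-statistic in the other observations. By (1) and (20), $E\|\xi_i\|^2\le cM_2/n$. Now

$$\hat D=(1-k/n)^2\{U_n+\operatorname{ave}\xi_i\xi_i^T\}.$$

Here $U_n$ is the U-statistic of degree $k+1$ obtained by symmetrizing $hR(y)^T+R(y)h^T-R(y)R(y)^T$, with $h=h(y;x_1,\ldots,x_k)$. Its mean is $D(F)$, and by (2) its linear term is $\operatorname{ave}\mathrm{IF}(x_i;D,F)$. Since $\|R\|\le M_1^k$, (20) bounds the $L^2$-norm of its remaining terms by $cM_2/n$. The factor $(1-k/n)^2$ causes a further mean error of at most $c/n\le cM_2/n$. ∎

**Proof of Theorem 4.** (i) Put $\delta_n=n^{1/p-1}$, and let $F_n$ be $F$ conditioned on $\|x\|\le n^{1/p}$. Since $nP(\|x\|>n^{1/p})\to0$, we may assume that the sample comes from $F_n$. The moment condition gives

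$$\|F_n-F\|_*=O(\delta_n),\qquad E_{F_n}\langle x\rangle^2/n=O(\delta_n^2).$$

By Lemma 2, it suffices to show that $\operatorname{ave}Y_n(x_i)=O_p(\delta_n^2)$, where

$$Y_n(x)=D(F_n)+\mathrm{IF}(x;D,F_n)-D(F)-\mathrm{IF}(x;D,F).$$

We have $\mathrm{IF}(x;D,F)=(2k+1)\Psi(\Delta_x-F,F,\ldots,F)$. Boundedness of $\Psi$ gives $\|Y_n(x)\|\le c\delta_n\langle x\rangle$ and

$$E_{F_n}Y_n=D(F_n)-D(F)-(2k+1)\Psi(F_n-F,F,\ldots,F)=O(\delta_n^2).$$

Thus the entries of $\operatorname{ave}Y_n(x_i)$ have means and standard deviations of order $\delta_n^2$.

(ii) The first assertion follows from (i) with $p=2$ and the delta method. Suppose $E\rho^2=\infty$, and put $\sigma_t^2=E[\rho^2;\rho\le t]$. Then $\sigma_t\to\infty$, while $\sigma_t^2/t\to0$ because $E\rho<\infty$.

There are arbitrarily large $t$ with $P(\rho>t)\le(2/3)P(\rho>t/2)$. Otherwise $2^jP(\rho>2^j)\to\infty$, contradicting $E\rho<\infty$. Let $t\to\infty$ through such values. For them,

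$$\sigma_t^2\ge(t^2/4)P(t/2<\rho\le t)\ge t^2P(\rho>t)/8.$$

Take $n=\lceil t^2/\sigma_t^2\rceil$. Then $\sigma_t^2/n\to0$ and $nP(\rho>t)\le9$. The event that all $n$ radii are at most $t$ therefore has probability bounded away from zero.

Conditionally on this event, the sample comes from the truncated law $G^t$. This law is spherical with a density, and $D(G^t)\to D(G)$. Lemma 2 and a second-order Taylor expansion give

$$\hat C_{12}=\{1+o(1)\}\Lambda+O_p(\sigma_t^2/n),\qquad\Lambda=\operatorname{ave}\{\tilde\alpha_t(r_i)u_{i1}u_{i2}\},$$

where $x_i=r_iu_i$ and $\tilde\alpha_t$ is the weight function at $G^t$.

The summands of $\Lambda$ have mean zero. By Theorem 3(ii), applied to $G^t$, their variance lies between two fixed positive multiples of $\sigma_t^2$ for large $t$. They are also bounded by $ct\le c\sqrt n\,\sigma_t$. Hence $E\Lambda^2$ has exact order $\sigma_t^2/n$, and $E\Lambda^4=O(\sigma_t^4/n^2)$. The Paley–Zygmund inequality gives $P(\sqrt n|\Lambda|\ge c'\sigma_t)\ge c'$ for some $c'>0$. The remainder is $o_p(\sigma_t/\sqrt n)$ and $\sigma_t\to\infty$. So $\sqrt n\,\hat C_{12}$ is not bounded in probability.

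(iii) We have $t_n/n=n^{1/\nu-1+o(1)}$. Choose $p\in(1,\nu)$ with $2/p-2<1/\nu-1$. By (i) and the Marcinkiewicz–Zygmund law of large numbers, $\hat D-D(G)=O_p(n^{1/p-1})$. Taylor expansion and (i) then give

$$\hat C-I_k=\operatorname{ave}\mathrm{IF}(x_i;C,G)+o_p(t_n/n).$$

The influence function has mean zero. By Theorem 3 it differs from $(2kL/E\rho)\,ruu^T$ by a bounded function. Therefore

$$\frac n{t_n}(\hat C-I_k)=\frac{2kL}{E\rho}\,\frac1{t_n}\sum_{i=1}^n\Big(r_iu_iu_i^T-\frac{E\rho}{k}I_k\Big)+o_p(1).$$

The matrix $r_iu_iu_i^T$ has Frobenius norm $r_i$, whose tail is regularly varying, and its direction is independent of $r_i$. For such variables with $1<\nu<2$, the centered sum divided by $t_n$ converges to the mean-zero stable law with the stated Lévy measure (Rvačeva (1962)). ∎

### A.4. Proofs for the Efficiencies

Define $b_1$ in the same way as $b$, with $\chi$ in place of $\psi$. Then $b<b_1$ on $(0,\infty)$. The definition of $m$ and (4) give $Eb_1(\rho)=1$.

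**Lemma 3.** *If $0<r_1\le r_2$, then $b(r_2)/r_2^2\le b_1(r_1)/r_1^2$.*

**Proof of Lemma 3.** For $k\ge3$, the function

$$b_1(r)/r^2=Ac_G^{-2}\int_0^1\chi(t)(\ell m^{k-2}g)(rt)\,dt$$

is nonincreasing, and the claim follows.

For $k=2$ we must show that $E[\phi(\zeta)\ell(\zeta)]\ge0$, where

$$\phi(t)=r_1^{-1}\chi(t/r_1)-r_2^{-1}\psi(t/r_2).$$

This function vanishes for $t\ge r_2$. On $[0,r_2)$ it has the sign of $r_1^{-2}(1-t^2/r_1^2)-r_2^{-2}(1-t^2/r_2^2)^3$, which is concave in $t^2$ and nonnegative at zero. By the sign-change inequality, it suffices to prove $E\phi(\zeta)\ge0$. Conditioning on $\rho$ and putting $y_i=\rho/r_i$ reduces this to

$$y_2E\psi(y_2U)\le y_1E\chi(y_1U),\qquad y_2\le y_1.$$

Put $\theta(y)=\min(1/2,\,y-y^3/2)$ for $y\le1$, and $\theta(y)=1/2$ for $y>1$. This function is nondecreasing, so it is enough to verify

$$yE\psi(yU)\le\theta(y)\le yE\chi(yU).\tag{21}$$

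Let $y\le1$. We have $EU^2=1/2$, $EU^4=3/8$, and $\psi(t)\le1-t^2\le\chi(t)$ on $[0,1]$. Hence $yE\psi(yU)\le y-y^3/2\le yE\chi(yU)$. With $\beta=y^2-y^4/2$, the Cauchy–Schwarz inequality also gives

$$\{yE\psi(yU)\}^2\le y^2E[1-y^2U^2]\,E[(1-y^2U^2)^2]=\beta\Big(1-y^2+\frac38y^4\Big)\le\beta(1-\beta)\le\frac14.$$

This proves (21) for $y\le1$. For $y>1$,

$$yE\chi(yU)=\frac2\pi\int_0^1\frac{\chi(t)\,dt}{(1-t^2/y^2)^{1/2}}\ge\frac12,\qquad yE\psi(yU)\le\frac2\pi\int_0^1(1-t^2)\,dt<\frac12.\qquad∎$$

**Proof of Theorem 5.** Let $b^*(r)=\sup_{t>0}b(t)\min(1,r^2/t^2)$. This function is nondecreasing, and $b^*(r)/r^2$ is nonincreasing. Monotonicity of $b$ and Lemma 3 give $b\le b^*\le b_1$. Hence $B=b^*/Eb^*(\rho)$ satisfies $B\ge b$ and $EB(\rho)=1$. In the rest of the proof, functions inside expectations are evaluated at $\rho$.

Put $B_0(r)=r^2/E\rho^2$. The difference $B_0-B$ has mean zero and changes sign at most once, from negative to positive. The sum $B_0+B$ is nondecreasing. It follows that $E[(B_0-B)(B_0+B)]\ge0$, that is, $EB^2\le K$. With $\bar b=Eb<1$, we obtain

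$$K\ge EB^2\ge Eb^2+E(B-b)^2\ge Eb^2+(1-\bar b)^2.\tag{22}$$

Put $\bar e=Ee$. Since $a>0$, we have $0\le\bar e<1$. Theorem 3(i) gives $Ee^2\le3\bar e$ and, by Chebyshev's inequality, $E[be]\ge\bar b\bar e$. With (22),

$$E(2b-e)^2\le4K-4(1-\bar b)^2+(3-4\bar b)\bar e.$$

If $\bar b\ge3/4$, the right side is less than $4K$. If $\bar b<3/4$, it is less than

$$4K-4(1-\bar b)^2+3-4\bar b=4K-(1-2\bar b)^2\le4K.$$

By (7), $\mathrm{ARE}(G)>1/4$.

Under $G_\varepsilon$, we have $E\rho^j\sim\varepsilon^{1-2j}E\rho_0^j$ for $j=1,2,4$. Hence

$$\varepsilon K\to\frac{E\rho_0^4}{(E\rho_0^2)^2},\qquad\varepsilon\frac{E\rho^2}{(E\rho)^2}\to\frac{E\rho_0^2}{(E\rho_0)^2}.$$

By Theorem 3(ii) and Minkowski's inequality,

$$\{E(2b-e)^2\}^{1/2}\ge2(E\rho^2)^{1/2}/E\rho-5.$$

These relations and (7) prove (8). Taking $\rho_0$ uniform on $[1,1+\delta]$ and letting $\delta\downarrow0$ shows that the infimum is $1/4$. ∎

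**Proof of Theorem 6.** Under $G_k$, the law of $\zeta$ does not depend on $k$. By (10), neither does the strictly decreasing function $m(t)/m(0)$. Let $P^*$ be the probability corresponding to $E^*$. For every $t>0$,

$$P^*(\zeta>t)\le\frac{\{m(t)/m(t/2)\}^{k-1}}{P(\zeta\le t/2)}\to0.$$

Put $\epsilon_k(r)=E^*\min(1,\sqrt k\,\zeta/r)$. Since $\rho/\sqrt k\to\tau>0$ in $L^2$, we have $\epsilon_k(\rho)\to0$ in probability. By (12) and (17)–(19),

$$1-\epsilon_k\le\frac q{q_\infty}\le1,\qquad0\le\frac a{q_\infty^2}\le\epsilon_k,\qquad1-\epsilon_k(r)\le\frac{b(r)E\rho}{r}\le\frac k{k-1}.$$

Thus $c_G^2/q_\infty^2\to1$, and $e(\rho)\to1$ and $b(\rho)\to\tau$ in $L^2$. The denominator of (7) tends to $E(2\tau-1)^2=4E\tau^2-3$. Its numerator is $K=(1+2/k)E\tau^4/(E\tau^2)^2$, and the result follows. ∎
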